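# Learning to Reject by SGD: Consistency of Deep Residual Networks with Input Skips under Penalized Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

*Classification with rejection* (CwR) lets a classifier abstain at a fixed cost. Every calibrated multi-class loss yields a consistent surrogate for CwR, but this guarantee presumes that the surrogate risk is globally minimized. In practice, a loss that is often non-convex is optimized over a deep network by stochastic gradient descent (SGD). In this paper, we prove consistency for the trained network itself. The network is a smooth trainable backbone followed by $D$ residual blocks of any width, with a smooth activation, $D^{-1/2}$ scaling and zero initial outer weights. The loss is smooth and Lipschitz, and carries a small penalty on the outputs. First, we show that for large depth, large samples and small steps, SGD reaches outputs at which every Lipschitz post-processing has a small first-order gain. Then, for blocks that also read the input, we find a necessary and sufficient condition on the loss for SGD to recover Chow's rule with a margin, from every backbone and on every distribution with bounded inputs. Selecting the penalty and the stopping time by validation then gives a universally consistent method. Finally, we verify the condition for the cross entropy, generalized cross entropy, mean absolute error, focal and pairwise sigmoid losses. The results are asymptotic. They do not linearize the network, assume a small initial loss, or assume that training converges.

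## 1 Introduction

When a wrong prediction is expensive, a classifier should be allowed to withhold its answer. *Classification with rejection* (CwR) charges 1 for a mistake and $c$ for an abstention, and its optimal solution is Chow's rule [7]. Since this target loss is discontinuous, learning methods minimize a surrogate, and much of the theory asks which surrogates are *consistent* [20, 21, 22].

Cao et al. [5] gave a general answer. They identified $K$-class CwR with a $(K+1)$-class problem and deduced that any classification-calibrated loss can be used. Their best results on SVHN and CIFAR-10 came from residual networks trained with the generalized cross entropy (GCE) loss [27]. However, the guarantee applies once the surrogate risk approaches its infimum. GCE is non-convex in the scores, and the scores are non-linear in the weights, so the guarantee does not say what gradient training produces. The same gap is present in calibration theory for ordinary classification [24, 26].

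Existing analyses of training close parts of this gap. Ji et al. [15] proved consistency for early-stopped shallow networks with the logistic loss, in the regime where the network stays near its linearization. Drews and Kohler [9] treated heavily over-parametrized networks with the squared loss. For deep residual networks, global convergence is known under a small initial loss or sufficient over-parametrization [1, 18], or under support and convergence assumptions on mean-field dynamics [8, 17]. Non-convex losses have been analyzed for parametric linear models [19] and for a purpose-built boosting method [16]. To our knowledge, none of these results gives consistency on arbitrary distributions for a deep network trained end to end outside the linearized regime, even with a convex loss.

In this paper, we prove such a result for the residual networks and penalized smooth Lipschitz losses of Section 2. Our contributions are the following:

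- We show that SGD reaches outputs that are nearly stationary against all Lipschitz post-processings, uniformly over distributions with bounded inputs. With the cross entropy loss and a small penalty, the predicted probabilities are then nearly calibrated.
- When the blocks also read the input, we prove global convergence of the penalized risk for convex losses and activations such as softplus, GELU and SiLU.
- For networks with this input skip, we characterize the losses with which SGD recovers Chow's rule with a margin from every backbone. We obtain a universally consistent method by validation.
- We verify the condition for GCE and the other standard losses listed in Theorem 4.

Several ingredients have precedents. Bartlett et al. [2] related functional critical points of near-identity compositions to optimality, and Huang et al. [14] trained residual blocks sequentially as boosting steps. Błasiok et al. [3] suggested informally that SGD on a deep network leaves nothing for simple post-processing to gain, and linked this property to calibrated probabilities. Theorem 1 proves a statement of that kind. In finite-dimensional control, global convergence has been derived from non-degeneracy bounds that decay like the reciprocal of the size of the control [10, 23]. Our use of a divergent harmonic sum is in the same spirit.

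## 2 Preliminaries

In this section, we recall CwR and its surrogates, and specify the networks and the training algorithm. We write $|\cdot|$ for the Euclidean norm and the operator norm.

### 2.1 Classification with Rejection

Let $\mathcal X$ be the unit ball of $\mathbb R^m$, let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $P$ be any Borel distribution on $\mathcal X\times\mathcal Y$, with posterior $\eta(x)\in\Delta^K$. Action $j\le K$ predicts class $j$, and action $K+1$ rejects at cost $c\in[0,1]$. The resulting risk is $R_{01c}$ and its infimum is $R^*_{01c}$. Put
$$p(\eta)=(\eta_1,\dots,\eta_K,\,1-c).$$
Action $j$ has conditional risk $1-p_j(\eta)$. The optimal actions therefore form the set $\mathcal A(\eta)=\operatorname{argmax}_j p_j(\eta)$, which is Chow's rule.

A score vector $u\in\mathbb R^{K+1}$ selects an action with the largest score. Define
$$\operatorname{gap}_\eta(u)=\max_j u_j-\max_{j\notin\mathcal A(\eta)}u_j ,$$
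with value $+\infty$ if all actions are optimal. For a score function $g$ and a margin $\kappa\ge0$, let
$$\operatorname{Err}_\kappa(g)=P\big(\operatorname{gap}_{\eta(x)}(g(x))\le\kappa\big).$$
However ties are broken, we have
$$R_{01c}(g)-R^*_{01c}\le \operatorname{Err}_\kappa(g).\tag{1}$$

### 2.2 Surrogate Losses

A $(K+1)$-class loss $\Phi$ is *calibrated* if, for every posterior, the infimum of its conditional risk over scores that select a non-optimal class exceeds the unrestricted infimum. The surrogate of Cao et al. [5] is
$$L_c^\Phi(u,y)=\Phi(u,y)+(1-c)\,\Phi(u,K+1).$$
Its conditional risk is $\sum_j p_j(\eta)\Phi(u,j)$. We allow any surrogate of the following kind.

**Definition 1.** (Regular Loss) A loss $L:\mathbb R^{K+1}\times\mathcal Y\to\mathbb R_+$ is *regular* if each $L(\cdot,y)$ is $C^2$ with bounded first and second derivatives. The same term applies to $\Phi$.

Our networks output a vector $z\in\mathbb R^d$, where $d\ge K+1$ is fixed. Its first $K+1$ coordinates are the scores. For $\lambda\in(0,1]$, the training loss is
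$$L_\lambda(z,y)=L(z_{1:K+1},y)+\lambda\sqrt{1+|z|^2}.$$
The penalty keeps the outputs from escaping to infinity, which a bounded loss such as GCE does not do by itself.

### 2.3 Residual Networks and Their Training

A *backbone* is a map $\psi(\vartheta,x)\in\mathbb R^d$ together with an initial value $\vartheta_0$ of its finite-dimensional parameter. We require $\psi$ to be measurable in $x$ and $C^2$ in $\vartheta$. We also require $\psi$ and its first two $\vartheta$-derivatives to be bounded on bounded sets of parameters, uniformly in $x$. Nothing else is assumed about its architecture.

The activation $\sigma$ is $C^2$ and not affine, and $\sigma',\sigma''$ are bounded. Examples are tanh, softplus, GELU and SiLU. There are $H=kD$ hidden units, divided into blocks $\mathcal B_1,\dots,\mathcal B_D$ of any width $k\ge1$. The network computes
$$z_0=\psi(\vartheta,x),\qquad z_l=z_{l-1}+\frac1{\sqrt H}\sum_{i\in\mathcal B_l}a_i\,\sigma(w_i^\top\xi_{l-1}),\qquad \xi_l=(\chi(x),z_l,1),\tag{2}$$
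and outputs $z_D$. We consider two choices of $\chi$. The *plain* network has $\chi(x)=0$, and the network with *input skips* has $\chi(x)=x$.

Initially $a_i=0$, as in [25], and the $w_i$ are independent draws from the standard Gaussian law $\mathcal N$ on $\mathbb R^{m+d+1}$.

All parameters $\theta=(\vartheta,(a_i),(w_i))$ are trained with one step size $\alpha\le1$. Given $n$ independent examples from $P$, SGD performs
$$\theta_{t+1}=\theta_t-\alpha\nabla\hat R_t(\theta_t).\tag{3}$$
Here $\hat R_t$ is the average of $L_\lambda(z_D,y)$ over a mini-batch. The mini-batches are independent uniformly random subsets of the sample, of any fixed size between 1 and $n$. We write
$$R(\theta)=\mathbb E\,L_\lambda(z_D(\theta,x),y),\qquad R_0=\sup_{x,y}L_\lambda(\psi(\vartheta_0,x),y),\qquad Q=1+R_0/\lambda .$$
The symbol $\mathbb E$ refers to a fresh example, and $\Pr$ to the initialization, the sample and the mini-batches.

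The *deep limit* means $D\to\infty$, $n\to\infty$ and $\alpha\to0$, at arbitrary relative speeds. All convergence statements are uniform in the width and the batch size.

The scaling in (2) is the usual $D^{-1/2}$ scaling of residual branches [4, 6, 11]. A typical $w_i$ moves little. However, the backbone and the states $z_l$ that the blocks read can move by order one, so the tangent kernel is in general not constant. Table 1 compares the setting with earlier work.

**Table 1:** What earlier guarantees and ours require.

| Work | Model | Non-convex loss | Requirement on optimization |
|---|---|---|---|
| [5] | general | ✓ | global minimization |
| [15] | wide and shallow | × | stays near the linearization |
| [1, 18] | deep residual | × | small initial loss or over-parametrization |
| [8, 17] | mean-field residual | × | support and convergence assumptions |
| This paper | network (2) with input skips | ✓ | output penalty, small steps, validation |

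## 3 Stationarity of the Trained Outputs

In this section, we show that depth turns a small gradient in the parameters into a small gradient in the outputs. The proofs are in Appendix A.

**Definition 2.** (Post-Processing Slope) Let
$$\operatorname{St}(\theta)=\sup_\beta\ \mathbb E\big\langle\nabla L_\lambda(z_D,y),\,\beta(\chi(x),z_D)\big\rangle ,$$
where $\beta:\mathbb R^{m+d}\to\mathbb R^d$ ranges over the 1-Lipschitz maps with $|\beta|\le1$.

This is the largest rate at which the risk can be lowered by replacing $z_D$ with $z_D-s\beta(\chi(x),z_D)$ for small $s$. The test function may depend on the trained output itself, which is what allows us to treat non-convex losses.

**Theorem 1.** Fix a regular loss, $\lambda\in(0,1]$, an activation, a backbone and either choice of $\chi$. For every $\varepsilon>0$ there is $\Lambda<\infty$ such that, for every $T\ge1$, the following holds with probability tending to one in the deep limit, uniformly in $P$. We have $\mathbb E|z_D(\theta_t,x)|\le Q$ for all $t\le T/\alpha$, and
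$$\sum_{1/\alpha\le t\le T/\alpha}\frac{[\![\operatorname{St}(\theta_t)>\varepsilon]\!]}{t}\le\Lambda .\tag{4}$$

The sum of $1/t$ over the same range is at least $\log(T/2)$, while $\Lambda$ does not depend on $T$. Hence some iterate has $\operatorname{St}\le\varepsilon$ once $T>2e^\Lambda$. For large $T$, nearly all iterates do on a logarithmic time scale.

Here is a sketch of the proof. Consider the last fraction $h$ of the blocks. Whatever the earlier layers do, these blocks compose to a map within $O(\delta)$ of the identity until training time $\delta/h$. Until then they act as random features of the current output. If $\operatorname{St}$ is large, they contribute a constant multiple of $h$ to $|\nabla R|^2$. At training time $s$ we may choose $h\approx\delta/s$, so the risk falls at a rate of order at least $1/s$. Since $\int ds/s$ diverges and the risk is non-negative, this cannot persist.

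Theorem 1 already has a consequence for plain networks. Let $S$ denote the softmax map.

**Corollary 1.** Let $L=L_c^\Phi$ with $\Phi$ the cross entropy loss, and let $\hat\eta=(2-c)S(u)_{1:K}$, where $u$ is the score vector of the network. Whenever $\operatorname{St}(\theta_t)\le\varepsilon$,
$$\mathbb E\langle\hat\eta-e_y,\ \beta(\hat\eta)\rangle\le2\varepsilon+\lambda$$
for all 1-Lipschitz $\beta:\mathbb R^K\to\mathbb R^K$ with $|\beta|\le1$. The same holds for the ordinary $K$-class cross entropy with $\hat\eta=S(u_{1:K})$.

The supremum of the left side over $\beta$ is the multi-class form of the smooth calibration error considered in [3].

## 4 Global Convergence with Convex Losses

A plain network cannot recover information that its backbone has discarded. From now on we therefore use input skips. We begin with convex losses, for which every sufficiently late iterate within the horizon is nearly optimal.

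**Theorem 2.** Let $L$ be regular and convex in the scores, let $\chi(x)=x$, and suppose that $\sigma(s)-\sigma(-s)=s$, as holds for softplus, GELU and SiLU. Fix $\lambda\in(0,1]$, a backbone, $P$ and $\varepsilon>0$. There is $T_0$ such that, for every $T\ge T_0$, with probability tending to one in the deep limit,
$$R(\theta_t)\le\inf_{g\text{ measurable}}\mathbb E\,L_\lambda(g(x),y)+\varepsilon\qquad\text{whenever } T_0\le\alpha t\le T .$$

The proof is in Appendix B. The objective is still non-convex in $\theta$, the initial risk may be large, and one hidden unit per block suffices.

## 5 Theoretical Analysis of Non-Convex Losses

In this section, we first identify the property of a loss that takes the place of calibration under gradient training. We then verify it for commonly used losses.

### 5.1 Necessary and Sufficient Condition for Recovering Chow's Rule

**Definition 3.** (Stationary Calibration) A regular loss $L$ is *stationary-calibrated* at cost $c$ if the following holds for each $\eta\in\Delta^K$ and all sufficiently small $\lambda>0$, depending on $\eta$. Every stationary point of
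$$u\mapsto\sum_y\eta_yL(u,y)+\lambda\sqrt{1+|u|^2}\tag{5}$$
satisfies $\operatorname{gap}_\eta(u)>0$.

Like calibration, this is a condition on a function of $K+1$ variables. It involves neither the network nor the input distribution.

**Theorem 3.** Let $L$ be regular, $c\in[0,1]$ and $\chi(x)=x$. The following are equivalent.

1. $L$ is stationary-calibrated at cost $c$.
2. For every $P$ and $\varepsilon\in(0,1)$ there is $\lambda_0\in(0,1]$ such that, for every $\lambda\in(0,\lambda_0]$ and every backbone, there are $\kappa>0$ and $T\ge1$ with
$$\Pr\Big[\min_{t\le T/\alpha}\operatorname{Err}_\kappa(\theta_t)\le\varepsilon\Big]\to1\quad\text{in the deep limit.}$$

The proof is in Appendix C. For sufficiency, we take the test function in Definition 2 to be an approximation of the gradient of the conditional risk. This shows that the output is nearly stationary for (5) at most inputs. Necessity is the easy direction, since a backbone can start the network at a wrong stationary point.

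**Corollary 2.** (Universal Consistency) Let $L$ be regular and stationary-calibrated at cost $c$, and use input skips with any fixed backbone. Suppose that
$$D_n\to\infty,\qquad\alpha_n\to0,\qquad N_n\alpha_n\to\infty,\qquad\log N_n=o(n).$$
For each $\lambda\in\{1,\frac12,\dots,\frac1n\}$, run (3) for $N_n$ steps. Among all iterates, select one with the smallest zero-one-$c$ loss on $n$ held-out examples. For every $P$, its risk converges to $R^*_{01c}$ in probability.

For example, one may take $k=1$, $D_n=N_n=n$ and $\alpha_n=n^{-1/2}$.

Calibration alone is not enough. Let $\Phi$ be the cross entropy of the vector $(u_j-\tanh u_j)_j$. It is regular, and it is calibrated because $s\mapsto s-\tanh s$ is an increasing bijection of $\mathbb R$. With $\psi\equiv0$, however, every gradient vanishes and SGD never moves.

### 5.2 Results for Generalized Cross Entropy and Other Losses

**Theorem 4.** Let $\Phi$ be regular. Then $L_c^\Phi$ is stationary-calibrated at every $c\in[0,1]$ in each of the following cases.

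1. $\Phi$ is convex in the scores and calibrated.
2. $\Phi(u,j)=\phi(S(u)_j)$, where $\phi$ is convex and differentiable on $(0,1)$ with $\phi'<0$.
3. $\Phi$ is the pairwise sigmoid loss $\Phi(u,j)=\sum_{i\ne j}(1+e^{u_j-u_i})^{-1}$.

The pairwise sigmoid loss is regular. So are the following instances of case 2: the cross entropy, GCE with $\phi(q)=(1-q^\gamma)/\gamma$ for $\gamma\in(0,1]$, which includes the mean absolute error, and the focal loss $\phi(q)=-(1-q)^\gamma\log q$ for $\gamma\ge1$.

The proof is in Appendix D. Case 2 requires convexity only in the softmax probability, not in the scores. In particular, Corollary 2 applies to both surrogates that Cao et al. [5] propose in their experiments.

## 6 Conclusion

We studied whether consistent surrogates for CwR remain consistent when a deep network is actually trained on them. For the residual networks (2) and penalized regular losses, the last blocks force the outputs towards stationarity, whatever the earlier layers learn. With input skips, this reduces the analysis of training to a finite-dimensional condition on the loss, which GCE and several other non-convex losses satisfy.

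## References

[1] R. Barboni, G. Peyré, and F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. In *NeurIPS*, 2022.

[2] P. L. Bartlett, S. N. Evans, and P. M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv preprint, 2018.

[3] J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? In *NeurIPS*, 2023.

[4] B. Bordelon, L. Noci, M. B. Li, B. Hanin, and C. Pehlevan. Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit. In *ICLR*, 2024.

[5] Y. Cao et al. Generalizing consistent multi-class classification with rejection to be compatible with arbitrary losses. In *NeurIPS*, 2022.

[6] L. Chizat. The hidden width of deep ResNets. arXiv preprint, 2025.

[7] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 16(1):41–46, 1970.

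[8] Z. Ding, S. Chen, Q. Li, and S. J. Wright. Overparameterization of deep ResNet: Zero loss and mean-field analysis. *J. Mach. Learn. Res.*, 23, 2022.

[9] S. Drews and M. Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. *Ann. Inst. Statist. Math.*, 2024.

[10] P. Gassiat and F. Suciu. A gradient flow on control space with rough initial condition. arXiv preprint, 2024.

[11] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau. Stable ResNet. In *AISTATS*, 2021.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[13] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4(2):251–257, 1991.

[14] F. Huang, J. Ash, J. Langford, and R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. In *ICML*, 2018.

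[15] Z. Ji, J. D. Li, and M. Telgarsky. Early-stopped neural networks are consistent. In *NeurIPS*, 2021.

[16] A. H. Li and J. Bradic. Boosting in the presence of outliers: Adaptive classification with non-convex loss functions. *J. Amer. Statist. Assoc.*, 113, 2018.

[17] Y. Lu, C. Ma, Y. Lu, J. Lu, and L. Ying. A mean-field analysis of deep ResNet and beyond. In *ICML*, 2020.

[18] P. Marion, Y.-H. Wu, M. E. Sander, and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. In *ICLR*, 2024.

[19] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46, 2018.

[20] H. Mozannar and D. Sontag. Consistent estimators for learning to defer to an expert. In *ICML*, 2020.

[21] C. Ni, N. Charoenphakdee, J. Honda, and M. Sugiyama. On the calibration of multiclass classification with rejection. In *NeurIPS*, 2019.

[22] H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Stat.*, 12(1):530–554, 2018.

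[23] H. J. Sussmann. A continuation method for nonholonomic path-finding problems. In *IEEE CDC*, 1993.

[24] A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *J. Mach. Learn. Res.*, 8:1007–1025, 2007.

[25] H. Zhang, Y. N. Dauphin, and T. Ma. Fixup initialization: Residual learning without normalization. In *ICLR*, 2019.

[26] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *J. Mach. Learn. Res.*, 5:1225–1251, 2004.

[27] Z. Zhang and M. R. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. In *NeurIPS*, 2018.

## A Proof of Theorem 1 and Corollary 1

Let $B\ge1$ bound $|\nabla L_\lambda|$ and $|\nabla^2L_\lambda|$, and let $C_\sigma\ge1$ bound $|\sigma(0)|$, $|\sigma'|$ and $|\sigma''|$. Since $|\xi_l|\ge1$,
$$|\sigma(w^\top\xi_l)|\le C_\sigma(1+|w|)\,|\xi_l|.\tag{6}$$
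Write $w_i^0$ for the initial inner weights, and let $\Omega_0$ be the event
$$\frac1H\sum_i(1+|w_i^0|)^4\le M:=1+\int(1+|w|)^4\,d\mathcal N(w).$$
By the law of large numbers, $\Pr(\Omega_0)\to1$ as $D\to\infty$.

### A.1 Smoothness Uniformly in the Depth

**Lemma 1.** For each $r>0$ there is $C_r\ge1$, independent of $D,k,x,y$, with the following property. On $\Omega_0$ and for $|\theta-\theta_0|\le r$, the first $\theta$-derivative of $z_D$ and the first two $\theta$-derivatives of $L_\lambda(z_D,y)$ have norm at most $C_r$.

*Proof.* Dots denote derivatives along a straight line with unit direction $\dot\theta$. Constants $C$ may depend on $r$, but not on $D,k,x,y$. Put $\bar\omega_i=(1+r)(1+|w_i^0|)\ge1+|w_i|$ and
$$\varrho_l=H^{-1/2}\sum_{i\in\mathcal B_l}(|a_i|+|\dot a_i|)\,\bar\omega_i^2 .$$
The Cauchy–Schwarz inequality gives $\sum_l\varrho_l\le(1+r)^3\sqrt M$. Consequently, any sequence with $|v_0|\le C$ and
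$$|v_l-v_{l-1}|\le C\varrho_l(1+|v_{l-1}|)\tag{7}$$
is bounded by a constant, because $1+|v_l|\le(1+|v_0|)\exp(C\sum_j\varrho_j)$.

We apply this three times. The initial terms $z_0,\dot z_0,\ddot z_0$ are bounded by the assumption on the backbone.

By (6), the sequence $z_l$ satisfies (7), so $\xi_l$ is bounded.

For $i\in\mathcal B_l$ let $s_i=w_i^\top\xi_{l-1}$. Then $\dot s_i=\dot w_i^\top\xi_{l-1}+w_i^\top\dot\xi_{l-1}$, so $|\dot s_i|\le C\bar\omega_i(1+|\dot z_{l-1}|)$. Moreover,
$$\dot z_l-\dot z_{l-1}=H^{-1/2}\sum_{i\in\mathcal B_l}\big(\dot a_i\sigma(s_i)+a_i\sigma'(s_i)\dot s_i\big).$$
Thus $\dot z_l$ satisfies (7) and is bounded, and $|\dot s_i|\le C\bar\omega_i$.

Finally, $\ddot s_i=2\dot w_i^\top\dot\xi_{l-1}+w_i^\top\ddot\xi_{l-1}$, so $|\ddot s_i|\le C\bar\omega_i(1+|\ddot z_{l-1}|)$. Moreover,
$$\ddot z_l-\ddot z_{l-1}=H^{-1/2}\sum_{i\in\mathcal B_l}\big(2\dot a_i\sigma'(s_i)\dot s_i+a_i\sigma''(s_i)\dot s_i^2+a_i\sigma'(s_i)\ddot s_i\big).$$
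Thus $\ddot z_l$ satisfies (7) as well. The chain rule gives the bounds for the loss. □

### A.2 Reduction to Population Gradient Descent

Define $\bar\theta_0=\theta_0$ and $\bar\theta_{t+1}=\bar\theta_t-\alpha\nabla R(\bar\theta_t)$.

**Lemma 2.** Fix $T\ge1$, and let $r=1+\sqrt{2(T+1)R_0}$ and $\alpha\le1/C_r$. On $\Omega_0$, the risk $R(\bar\theta_t)$ is non-increasing for $t\le1+T/\alpha$, and in this range
$$R(\bar\theta_t)+\frac\alpha2\sum_{s<t}|\nabla R(\bar\theta_s)|^2\le R_0,\qquad|\bar\theta_t-\theta_0|\le r-1.\tag{8}$$
Furthermore, in the deep limit and uniformly in $P$,
$$\max_{t\le T/\alpha}\ \sup_x|z_D(\theta_t,x)-z_D(\bar\theta_t,x)|\to0\quad\text{in probability.}\tag{9}$$

*Proof.* We prove (8) by induction. It holds at $t=0$ because $z_D=z_0$ initially. Suppose that it holds at some $t\le T/\alpha$. The next step has length at most $\alpha C_r\le1$, so it stays in the ball of radius $r$. Lemma 1 then gives
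$$R(\bar\theta_{t+1})\le R(\bar\theta_t)-\tfrac\alpha2|\nabla R(\bar\theta_t)|^2 ,$$
which proves the first inequality at $t+1$. By Cauchy–Schwarz, $|\bar\theta_{t+1}-\theta_0|^2\le\alpha(t+1)\cdot2R_0\le(r-1)^2$.

For (9), condition on an initialization in $\Omega_0$, so that $\bar\theta_s$ is deterministic. Let
$$e=\max_{t\le T/\alpha}\Big|\alpha\sum_{s<t}\big(\nabla\hat R_s(\bar\theta_s)-\nabla R(\bar\theta_s)\big)\Big| .$$
Let $\hat R$ be the empirical risk on the whole sample, and split each summand as $(\nabla\hat R_s-\nabla\hat R)+(\nabla\hat R-\nabla R)$. Given the sample, the first parts are independent and centered, with second moments at most $C_r^2$. Each second part has expected norm at most $C_r/\sqrt n$. By Doob's inequality, the expectation of $e$ is at most
$$2C_r\sqrt{\alpha T}+C_rT/\sqrt n .$$

If $|\theta_s-\bar\theta_s|\le1$ for all $s<t$, Lemma 1 gives
$$|\theta_t-\bar\theta_t|\le e+\alpha C_r\sum_{s<t}|\theta_s-\bar\theta_s| .$$
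On the event $e\exp(C_rT)\le1$, induction therefore yields $|\theta_t-\bar\theta_t|\le e\exp(C_rT)$ for all $t\le T/\alpha$. Since $z_D$ is $C_r$-Lipschitz on the ball, (9) follows. □

### A.3 The Last Blocks

Define
$$U_\theta(w)=\mathbb E\big[\sigma(w^\top\xi_D)\,\nabla L_\lambda(z_D,y)\big],\qquad\Gamma(\theta)=\|U_\theta\|_{L^2(\mathcal N)} .$$
If $R(\theta)\le R_0$, the penalty gives $\mathbb E\sqrt{1+|z_D|^2}\le Q-1$, and hence $\mathbb E|\xi_D|\le Q$. With $G=C_\sigma BQ$, it follows that
$$|U_\theta(w)|\le G(1+|w|),\qquad U_\theta\text{ is }G\text{-Lipschitz}.\tag{10}$$
Set
$$\nu=2+\sqrt{m+d+1},\qquad\delta_0=\frac1{8C_\sigma\nu^2G},\qquad C_*=G+24C_\sigma G^2\nu^3 .$$
Unlike $C_r$, these constants do not depend on the training horizon. We write $W_2$ for the quadratic Wasserstein distance.

**Lemma 3.** Let $0<\delta\le\delta_0$, $1\le J\le D$ and $h=J/D$, and let $t$ satisfy $h\alpha t\le\delta$. Let $\mathcal N_s$ be the empirical law of the inner weights of the last $J$ blocks of $\bar\theta_s$. Suppose that $R(\bar\theta_s)\le R_0$ and $W_2(\mathcal N_s,\mathcal N)\le\delta$ for all $s\le t$. Then
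$$|\nabla R(\bar\theta_t)|\ge\sqrt h\,\big(\Gamma(\bar\theta_t)-C_*\delta\big).$$

*Proof.* Let $I$ be the set of the $hH$ units in the last $J$ blocks, and let $a_I=(a_i)_{i\in I}$. At a step $s\le t$, put $\omega_i=1+|w_i|$. Since $W_2(\mathcal N_s,\mathcal N)\le1$, the root mean square of $\omega_i$ over $I$ is at most $\nu$. Therefore
$$b_s:=H^{-1/2}\sum_{i\in I}|a_i|\,\omega_i\le\nu\sqrt h\,|a_I| .\tag{11}$$

We first estimate the gradient at a step where $b=b_s$ satisfies $C_\sigma b\le\frac12$. Let $\xi^*$ be the largest of the norms $|\xi_l|$ for $D-J\le l\le D$. By (6), $|\xi_l-\xi_D|\le C_\sigma b\,\xi^*$ in this range. Hence $\xi^*\le2|\xi_D|$, and
$$|\xi_l|\le2|\xi_D|,\qquad|\xi_l-\xi_D|\le2C_\sigma b\,|\xi_D| .$$
In the same range, the Jacobian $\Pi_l=\partial z_D/\partial z_l$ is a product of matrices $\mathrm{Id}+N_j$ with $\sum_j|N_j|\le C_\sigma b$. Thus $|\Pi_l-\mathrm{Id}|\le e^{C_\sigma b}-1\le2C_\sigma b$.

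For $i\in I\cap\mathcal B_l$, we have
$$\sqrt H\,\nabla_{a_i}R=\mathbb E\big[\sigma(w_i^\top\xi_{l-1})\,\Pi_l^\top\nabla L_\lambda(z_D,y)\big].$$
Replacing $\Pi_l$ by the identity changes this by at most $4C_\sigma Gb\,\omega_i$. Then replacing $\xi_{l-1}$ by $\xi_D$ changes it by at most $2C_\sigma Gb\,\omega_i$. So
$$\big|\sqrt H\,\nabla_{a_i}R-U_{\bar\theta_s}(w_i)\big|\le6C_\sigma Gb\,\omega_i .$$
Taking root mean squares over $I$ gives
$$\Big|\,h^{-1/2}|\nabla_{a_I}R|-\|U_{\bar\theta_s}\|_{L^2(\mathcal N_s)}\Big|\le6C_\sigma G\nu b .\tag{12}$$
Together with (10), this implies $|\nabla_{a_I}R|\le4G\nu\sqrt h$.

We now show that the condition on $b_s$ holds at every $s\le t$. Initially $a_I=0$. If the condition holds at all steps before $s$, then $|a_I|\le4G\nu\sqrt h\,\alpha s$ at step $s$. By (11),
$$b_s\le4G\nu^2h\alpha s\le4G\nu^2\delta\le\frac1{2C_\sigma},$$
which closes the induction.

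Finally, the Lipschitz bound in (10) gives $\|U_{\bar\theta_t}\|_{L^2(\mathcal N_t)}\ge\Gamma(\bar\theta_t)-G\delta$. Substituting this and $b_t\le4G\nu^2\delta$ into (12) proves the claim. □

**Lemma 4.** For every $\delta_1>0$ there is $\Lambda<\infty$ such that, for every $T\ge1$, with probability tending to one in the deep limit and uniformly in $P$,
$$\sum_{1/\alpha\le t\le T/\alpha}\frac{[\![\Gamma(\bar\theta_t)>\delta_1]\!]}{t}\le\Lambda .$$

*Proof.* Let $\delta=\min\{\delta_0,\ \delta_1/(C_*+1)\}$ and $\Lambda=8R_0/\delta^3$. Fix $T$, and take $r$ from Lemma 2. For $1\le j\le1+\log_2T$, let $J_j=\lfloor\delta2^{-j}D\rfloor$. There are finitely many such $j$, and each $J_j$ tends to infinity.

Empirical laws of independent Gaussian vectors converge to $\mathcal N$ in $W_2$, since they converge weakly and their second moments converge. Hence, with probability tending to one, $\Omega_0$ holds and the initial inner weights of the last $J_j$ blocks have empirical law within $\delta/2$ of $\mathcal N$ for every $j$. This event does not involve $P$. By (8), training moves each of these laws by at most $r/\sqrt{J_j}$, which is at most $\delta/2$ for large $D$.

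Take $t\le T/\alpha$ with $2^{j-1}\le\alpha t<2^j$, and put $h=J_j/D$. For large $D$ we have $\delta2^{-j-1}\le h\le\delta2^{-j}$, so
$$\delta/4\le h\alpha t\le\delta .$$
Thus Lemma 3 applies. If $\Gamma(\bar\theta_t)>\delta_1$, it gives
$$\alpha|\nabla R(\bar\theta_t)|^2\ge\alpha h\delta^2\ge\frac{\delta^3}{4t}.$$
By (8), the left sides sum to at most $2R_0$. □

### A.4 From Hidden Units to Lipschitz Test Functions

We use Theorem 5 of Hornik [13], in the following form. Let $f:\mathbb R\to\mathbb R$ be continuous, bounded and non-constant. If a finite signed measure $\mu$ on a Euclidean space satisfies $\int f(w^\top v+b)\,d\mu(v)=0$ for all $w$ and $b$, then $\mu=0$.

**Lemma 5.** For every $\varepsilon>0$ there is $\delta_1>0$, independent of $P,D,k$, such that $R(\theta)\le R_0$ and $\Gamma(\theta)\le\delta_1$ imply $\operatorname{St}(\theta)\le\varepsilon$.

*Proof.* Suppose otherwise. A sequence of counterexamples gives random pairs
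$$(V_j,F_j)=\big((\chi(x),z_D),\ \nabla L_\lambda(z_D,y)\big)$$
and admissible test functions $\beta_j$. They satisfy $\mathbb E|V_j|\le Q$, $|F_j|\le B$ and $\mathbb E\langle F_j,\beta_j(V_j)\rangle>\varepsilon$, while the associated functions $U_j$ tend to zero in $L^2(\mathcal N)$.

The $U_j$ are $G$-Lipschitz and $\mathcal N$ has full support, so $U_j\to0$ pointwise. By tightness and the Arzelà–Ascoli theorem, we may assume that $(V_j,F_j)$ converges in law to some $(V,F)$, and that $\beta_j\to\beta$ locally uniformly. Hence $\mathbb E\langle F,\beta(V)\rangle\ge\varepsilon$.

Since $\sigma'$ is bounded and non-constant, there is $\tau$ such that $f(s)=\sigma(s+\tau)-\sigma(s)$ is bounded and non-constant. For all $w$ and $b$,
$$\mathbb E[f(w^\top V+b)F]=\lim_j\big(U_j(w,b+\tau)-U_j(w,b)\big)=0 .$$
Hornik's theorem, applied to each coordinate of the measure $A\mapsto\mathbb E\big[F\,[\![V\in A]\!]\big]$, gives $\mathbb E[F\mid V]=0$. This is a contradiction. □

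### A.5 Completion of the Proofs

*Proof of Theorem 1.* Take $\delta_1$ from Lemma 5 with accuracy $\varepsilon/2$, and take $\Lambda$ from Lemma 4. Then (4) holds with $\bar\theta_t$ in place of $\theta_t$ and $\varepsilon/2$ in place of $\varepsilon$. By (8), we also have $\mathbb E|z_D(\bar\theta_t,x)|\le Q-1$.

Changing the output uniformly by at most $\zeta$ changes $\operatorname{St}$ by at most $2B\zeta$, and changes $\mathbb E|z_D|$ by at most $\zeta$. The theorem therefore follows from (9). □

*Proof of Corollary 1.* The first $K$ coordinates of $\nabla L_\lambda$ equal $\hat\eta-e_y$ plus a vector of norm at most $\lambda$. The softmax map is 1-Lipschitz, so $\frac12\beta(\hat\eta)$, padded with zeros, is an admissible test function in Definition 2. □

## B Proof of Theorem 2

*Proof.* A function with finite penalized risk is integrable, and $L_\lambda$ is Lipschitz. Bounded Lipschitz functions are dense in $L^1(P_x)$. Hence there is a bounded Lipschitz $g:\mathbb R^m\to\mathbb R^d$ whose risk is within $\varepsilon/3$ of the infimum. Let $C_g\ge1$ bound both $|g|$ and its Lipschitz constant.

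The identity $\sigma(s)-\sigma(-s)=s$ gives $U_\theta(w)-U_\theta(-w)=Aw$, where
$$A=\mathbb E\big[\nabla L_\lambda(z_D,y)\,\xi_D^\top\big].$$
Taking $L^2(\mathcal N)$ norms shows that the Frobenius norm of $A$ is at most $2\Gamma(\theta)$. The quantity $\mathbb E\langle\nabla L_\lambda(z_D,y),z_D\rangle$ is a sum of $d$ entries of $A$, so it is at most $2\sqrt d\,\Gamma(\theta)$. By convexity,
$$R(\theta)-\mathbb E L_\lambda(g(x),y)\le\mathbb E\langle\nabla L_\lambda(z_D,y),\,z_D-g(x)\rangle\le2\sqrt d\,\Gamma(\theta)+C_g\operatorname{St}(\theta).$$

By Lemma 5, there is $\delta_1$ such that the right side is at most $\varepsilon/3$ whenever $R(\theta)\le R_0$ and $\Gamma(\theta)\le\delta_1$. Take $\Lambda$ from Lemma 4 and put $T_0=3e^\Lambda$. With probability tending to one, some $\bar\theta_t$ with $t\le T_0/\alpha$ meets both conditions.

By Lemma 2, $R(\bar\theta_t)$ does not increase afterwards, up to step $T/\alpha$. By (9), with probability tending to one, $R(\theta_t)\le R(\bar\theta_t)+\varepsilon/3$ throughout this range. □

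## C Proof of Theorem 3 and Corollary 2

Write $F_\eta(z)=\sum_y\eta_y\nabla L_\lambda(z,y)$, and let $\operatorname{gap}_\eta(z)$ refer to the first $K+1$ coordinates of $z$. The zeros of $F_\eta$ are exactly the vectors $(u,0)$ with $u$ stationary for (5).

*Proof of sufficiency.* For $\rho>0$, define
$$\mu_{\lambda,\rho}(\eta)=\min_{|z|\le\rho}\max\big\{|F_\eta(z)|,\ \operatorname{gap}_\eta(z)\big\}.$$
This function is Borel, because it is continuous or identically infinite on each of the finitely many sets where $\mathcal A(\eta)$ is constant. Let $A_\lambda$ be the Borel set of $\eta$ for which $\mu_{\lambda,\rho}(\eta)>0$ for all $\rho$.

By compactness of the balls, stationary calibration says that each $\eta$ lies in $A_\lambda$ for all small $\lambda$. Dominated convergence gives $\lambda_0$ such that
$$P(\eta(x)\notin A_\lambda)\le\varepsilon/4\qquad\text{for all }\lambda\le\lambda_0 .$$
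Fix such a $\lambda$ and a backbone, and put $\rho=4Q/\varepsilon$. Choose $\kappa>0$ so that $P(0<\mu_{\lambda,\rho}(\eta(x))\le\kappa)\le\varepsilon/4$.

If $\operatorname{gap}_\eta(z)\le\kappa$, then $|z|>\rho$, or $\mu_{\lambda,\rho}(\eta)\le\kappa$, or $|F_\eta(z)|>\kappa$. For any $\theta$ with $\mathbb E|z_D|\le Q$, Markov's inequality therefore gives
$$\operatorname{Err}_\kappa(\theta)\le\frac{3\varepsilon}4+\kappa^{-2}\,\mathbb E|F_{\eta(x)}(z_D)|^2 .\tag{13}$$

Choose a Lipschitz map $\eta':\mathbb R^m\to\Delta^K$ with
$$\mathbb E\|\eta(x)-\eta'(x)\|_1\le\frac{\kappa^2\varepsilon}{8B^2}.$$
Such a map is obtained by approximating $\eta$ in $L^1(P_x)$ and projecting onto the simplex. The map $(x,z)\mapsto F_{\eta'(x)}(z)$ is bounded and Lipschitz. Let $C'\ge1$ bound both constants. Conditioning on $x$, we obtain
$$\mathbb E|F_{\eta(x)}(z_D)|^2\le\mathbb E\big\langle\nabla L_\lambda(z_D,y),F_{\eta'(x)}(z_D)\big\rangle+\frac{\kappa^2\varepsilon}8\le C'\operatorname{St}(\theta)+\frac{\kappa^2\varepsilon}8 .$$
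By (13), $\operatorname{St}(\theta)\le\kappa^2\varepsilon/(8C')$ then implies $\operatorname{Err}_\kappa(\theta)\le\varepsilon$. It remains to apply Theorem 1 with this accuracy and $T=3e^\Lambda$. □

*Proof of necessity.* Suppose that $L$ is not stationary-calibrated. Then there is $\eta$ such that, for arbitrarily small $\lambda$, the function (5) has a stationary point $u$ with $\operatorname{gap}_\eta(u)=0$.

Let $x=0$ and $y\sim\eta$, and use the constant backbone $\psi\equiv(u,0)$. At $\theta_0$, the gradient of $R$ in $a_i$ is a multiple of $F_\eta(u,0)=0$. The gradient in $w_i$ vanishes because $a_i=0$. Hence $\bar\theta_t=\theta_0$ for all $t$.

Fix any $\kappa>0$ and $T$. By (9), with probability tending to one, all scores up to step $T/\alpha$ lie within $\kappa/2$ of $u$. On this event, $\operatorname{Err}_\kappa(\theta_t)=1$ at all these steps. □

*Proof of Corollary 2.* Fix $P$ and $\varepsilon$, and choose $\lambda=1/j\le\lambda_0$. For large $n$, this value is in the grid and $N_n\ge T/\alpha_n$. By Theorem 3 and (1), with probability tending to one, some candidate has excess risk at most $\varepsilon$.

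There are $n(N_n+1)$ candidates, and the logarithm of this number is $o(n)$. By Hoeffding's inequality [12] and a union bound, all held-out risks are within $\varepsilon$ of the true risks with probability tending to one. The selected candidate then has excess risk at most $3\varepsilon$. □

## D Proof of Theorem 4

Fix $\eta$. Write $p=p(\eta)\in[0,1]^{K+1}$ and $C(u)=\sum_jp_j\Phi(u,j)$. A stationary point of (5) satisfies
$$-\nabla C(u)=\mu u,\qquad\mu=\frac{\lambda}{\sqrt{1+|u|^2}}>0,\qquad|\mu u|\le\lambda .\tag{14}$$

**Case 1.** By convexity, a stationary point $u_\lambda$ minimizes (5). Thus $C(u_\lambda)\le C(v)+\lambda\sqrt{1+|v|^2}$ for every $v$, and $C(u_\lambda)\to\inf C$ as $\lambda\to0$.

Calibration at the posterior $p/(2-c)$ keeps $C$ away from its infimum on the set where a non-optimal action has the unique top score. By continuity, the same holds on the closure of this set, which is $\{\operatorname{gap}_\eta=0\}$. Hence $\operatorname{gap}_\eta(u_\lambda)>0$ for small $\lambda$.

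**Case 2.** Put $q=S(u)$, $v_j=-\phi'(q_j)>0$ and $\bar v=\sum_jp_jq_jv_j$. Then (14) reads
$$\mu u_j=q_j(p_jv_j-\bar v)\quad\text{for all }j .$$
Summing over $j$ gives $\sum_ju_j=0$.

Suppose that a non-optimal action $i$ has a top score. Let $j$ be optimal and put $\delta=p_j-p_i>0$. Since $u_i\ge0$, we have $\bar v\le p_iv_i$. Since $q_j\le q_i$ and $\phi$ is convex, we have $v_i\le v_j$. Therefore
$$\mu u_j\ge\delta q_jv_j>0 .\tag{15}$$

Let $o$ be an action with the lowest score. The scores sum to zero, so $u_o<0$ and $u_j\le u_i\le K|u_o|$. Also $\mu|u_o|\le q_o\bar v\le q_ov_j$. Combining these with (15) gives $\delta q_j\le Kq_o$, that is,
$$u_j-u_o\le\log(K/\delta).$$
As $u_j>0$, it follows that $|u_o|\le\log(K/\delta)$ and $u_i\le K\log(K/\delta)$. Hence
$$\frac{(\delta/K)^K}{K+1}\le q_j\le\frac12 .$$
Now (14) and (15) imply
$$\lambda\ge\frac{\delta\,(\delta/K)^K}{K+1}\,|\phi'(1/2)| .$$
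For fixed $\eta$, the number $\delta$ takes finitely many positive values. This is therefore impossible for small $\lambda$.

**Case 3.** Let $\pi(s)=e^s/(1+e^s)^2$. This function is even and lies between $e^{-|s|}/4$ and $e^{-|s|}$. Equation (14) reads
$$\mu u_i=\sum_j(p_i-p_j)\,\pi(u_i-u_j),\tag{16}$$
and again $\sum_iu_i=0$.

Suppose that, along a sequence $\lambda\to0$, there are stationary points at which a fixed non-optimal action has a top score. Pass to a subsequence along which every difference $u_i-u_j$ converges in $[-\infty,\infty]$. Group together the actions whose differences stay finite. This gives clusters $\mathcal C_1,\dots,\mathcal C_r$, listed in decreasing order of score.

Let $i$ maximize $p$ within its cluster. In the limit, the left side of (16) vanishes, as do the terms from other clusters. The remaining terms are non-negative and have positive weights. So $p$ is constant on each cluster, with value $p^{(a)}$ on $\mathcal C_a$.

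For $a<r$, let $A=\mathcal C_1\cup\dots\cup\mathcal C_a$. Eventually $\sum_{i\in A}u_i>0$, because these are the highest scores and all scores sum to zero. Summing (16) over $A$ gives
$$\sum_{i\in A,\ j\notin A}(p_i-p_j)\,\pi(u_i-u_j)>0 .$$
In this sum, the weights of pairs outside $\mathcal C_a\times\mathcal C_{a+1}$ are negligible relative to the weights of pairs inside it. Hence $p^{(a)}\ge p^{(a+1)}$. It follows that all actions in $\mathcal C_1$ are optimal, which is a contradiction.

**The listed losses.** The pairwise sigmoid loss is regular by direct differentiation. Each of the other losses is a function of the log-odds $s=u_j-\log\sum_{i\ne j}e^{u_i}$, whose first two derivatives in $u$ are bounded. For the cross entropy, GCE and the focal loss, these functions are respectively
$$\log(1+e^{-s}),\qquad\frac{1-(1+e^{-s})^{-\gamma}}{\gamma},\qquad(1+e^{s})^{-\gamma}\log(1+e^{-s}).$$
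Each has bounded first and second derivatives, so the losses are regular.

The cross entropy and GCE have convex $\phi$ with $\phi'<0$. For the focal loss with $\gamma\ge1$, the function $\phi$ is a product of two positive, decreasing, convex functions on $(0,1)$ with negative derivatives, so it has the same properties. □

## E Limitations

The results are asymptotic. The horizon supplied by Lemma 4 is exponential in $\delta^{-3}$, and Lemma 5 rests on compactness, so we claim no useful rate. Theorem 3 guarantees a good iterate, which validation finds, and does not guarantee that the last iterate is good. Its necessity direction concerns recovery with a margin and uses an adversarially chosen backbone.

The proofs use the output penalty, a smooth activation, a fixed read-out, and the scaling and initialization of Section 2.3. They do not cover the exact ReLU, normalization layers inside the residual blocks, or adaptive optimizers. Theorems 2 and 3 also need input skips. For plain networks we prove only Theorem 1 and Corollary 1, and we leave open whether such networks are consistent when the backbone is injective.
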